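\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\blk}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\define}{\coloneqq}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
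\DeclareMathOperator{\rank}{rank}

\title[Block-sparse recovery from entrywise measurements]{Block-sparse recovery of matrices from entrywise measurements and sharp restricted isometry conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies the recovery of block-diagonal matrices by nuclear norm minimization when all entries of the blocks are measured with the same sensing matrix. The semidefinite block-matrix null space property (NSP) of Heuer, Matter, Pfetsch and Theobald is then inherited from its scalar counterpart, but their unrestricted block-matrix NSP is not. We determine, up to constant factors, the order of the restricted isometry property that guarantees recovery. For blocks of ranks $r_1\ge\dots\ge r_s$ it is $\sum_i\min\{r_i,\sqrt i\}$. In particular, order $s^{3/2}$ suffices for $s$ blocks of arbitrary size, where general results on vector-valued signals require order $s^2$. No decoder that is stable in the nuclear norm admits a smaller exponent.
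\end{abstract}

\maketitle

\section{Introduction}

The starting point of this article is the simplest way to measure a block-diagonal matrix. Let $X=(X_1,\dots,X_k)$ consist of $k$ blocks from the space $\sym^d$ of real symmetric $d\times d$ matrices. Any sensing matrix $A\in\R^{m\times k}$ for vectors can be applied to the blocks entry by entry, which gives the measurements
\begin{equation}\label{eq:lift}
  A^{(d)}(X)\define\Big(\sum_{j=1}^kA_{1j}X_j,\ \dots,\ \sum_{j=1}^kA_{mj}X_j\Big)\in(\sym^d)^m .
\end{equation}
To find an unknown $X^{(0)}$ with few nonzero blocks, one can minimize the nuclear norm $\norm{X}_{*,1}\define\sum_j\norm{X_j}_*$ of the block-diagonal matrix, that is, solve
\begin{equation}\label{eq:P}
  \min\,\{\norm{X}_{*,1}\,:\,A^{(d)}(X)=A^{(d)}(X^{(0)}),\ X\in(\sym^d)^k\}.
\end{equation}

Heuer et al.~\cite{HMPT} characterized uniform recovery for problems of this kind, with arbitrary block-diagonal operators, by the \emph{block-matrix null space property}. They introduced a second null space property (NSP) for positive semidefinite blocks, and obtained the NSPs for vectors as special cases. We ask about the opposite direction: \emph{how good must $A$ be for vectors in order that \eqref{eq:P} recovers $s$ blocks?}

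If the Frobenius norm is used on the blocks, nothing beyond the classical NSP of order $s$ is needed. This was shown by Lai and Liu~\cite{LL}, extending a theorem of Foucart and Gribonval~\cite{FG}. We will see that for the nuclear norm no order of the classical NSP is sufficient once $s\ge3$. It is therefore natural to measure the quality of $A$ by its \emph{restricted isometry constants}, see Cand\`es and Tao~\cite{CT}. For $t\ge0$, let $\delta_t(A)$ be the smallest $\delta\ge 0$ with
\[
  (1-\delta)\norm{x}_2^2\le\norm{Ax}_2^2\le(1+\delta)\norm{x}_2^2
\]
for all $x$ with at most $t$ nonzero entries. For fixed $\delta\in(0,1)$, we call $\delta_t(A)\le\delta$ the restricted isometry property (RIP) of order $t$.

Two sufficient conditions follow from known arguments. Comparing the nuclear norm with the Frobenius norm shows that an order proportional to $sd$ is enough. The other condition holds for every norm on the blocks and asks for an order proportional to $s^2$. Such a quadratic dependence appears in the work of Adcock et al.~\cite{ABDM} on signals with values in a Banach space. The transfer principle of Oymak et al.~\cite{OMFH} from vectors to matrices addresses a different question, since it assumes an RIP of the operator on low-rank matrices. We are not aware of any bound for~\eqref{eq:P} that improves on $s\min\{d,s\}$.

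The correct order turns out to be $s\min\{d,\sqrt s\}$. More precisely, it is given by the following quantity, which combines rank and block-sparsity.

\begin{definition}\label{def:rho}
The \emph{rank profile} of $X\in(\sym^d)^k$ is the sequence $r=(r_1,\dots,r_s)$ of the ranks of its nonzero blocks, ordered such that $r_1\ge\dots\ge r_s\ge1$. Its \emph{effective sparsity} is
\[
  \rho(X)\define\rho(r)\define\sum_{i=1}^s\min\{r_i,\sqrt i\,\}.
\]
\end{definition}

Observe that $s\le\rho(X)\le\min\{r_1+\dots+r_s,\ s^{3/2}\}$.
\smallskip

\noindent\textbf{Main contributions.}
1. We prove that the RIP of order $O(\rho(X^{(0)}))$ guarantees recovery of $X^{(0)}$ by~\eqref{eq:P}, with error bounds in the nuclear norm that do not depend on $d$, see Theorem~\ref{thm:upper}. The main tool is Theorem~\ref{thm:key}, which transfers $\ell_2$--$\ell_1$ inequalities from scalars to the nuclear norm with the optimal loss $s^{1/4}$.

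2. We show that this order is optimal for every rank profile, even among matrices that achieve the RIP with as few rows as Gaussian matrices. The lower bound applies to~\eqref{eq:P} and to every other decoder that is stable in the nuclear norm, see Theorem~\ref{thm:lower}.

3. We settle which of the two block-matrix NSPs of~\cite{HMPT} are inherited from the scalar case. The semidefinite one always is, and the unrestricted one is exactly for $s\le2$, see Theorem~\ref{thm:lift}.
\smallskip

Section~\ref{sec:setting} recalls the null space conditions and treats their inheritance. The recovery guarantee is proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the matching construction and a comparison of the conditions, and Section~\ref{sec:conclusion} lists what remains open.
\smallskip

\noindent\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$ and $\overline S=[k]\setminus S$. The restriction of a vector $v$ to $S$ is $v_S$, and $\N(A)$ is the null space of $A$. For matrices of equal size, $U\bullet V\define\tr(U\T V)$. The Frobenius norm is $\norm{\cdot}_F$, and $\norm{V}_*$ is the sum of the singular values $\sigma_1(V)\ge\sigma_2(V)\ge\cdots$. Block-diagonal matrices are identified with elements of $\blk\define(\sym^d)^k$, so there are no entries outside the blocks. For a tuple of measurements $B\in(\sym^d)^m$, we let $\norm{B}_*\define\tr\big((\sum_pB_p^2)^{1/2}\big)$ be the nuclear norm of the $d\times md$ matrix $[B_1\cdots B_m]$. For $W\in\R^{q\times q}$ we put
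\[
  \widehat W\define\begin{pmatrix}0&W\\W\T&0\end{pmatrix}\in\sym^{2q}.
\]
The map $W\mapsto\widehat W$ doubles the rank and the nuclear norm. Finally, $\E_\zeta$ denotes the average over all vectors $\zeta$ of the appropriate length with entries $\pm1$.

\section{Entrywise block-systems}\label{sec:setting}

A matrix $A\in\R^{m\times k}$ satisfies the \emph{linear NSP} of order $s$ if $\norm{v_S}_1<\norm{v_{\overline S}}_1$ for all $v\in\N(A)\setminus\{0\}$ and all $S\subseteq[k]$ with $\abs S\le s$. It satisfies the \emph{nonnegative linear NSP} of order $s$ if, for the same $v$ and $S$, the condition $v_{\overline S}\le0$ implies $\sum_{j=1}^kv_j<0$. For the operator~\eqref{eq:lift}, the conditions of Heuer et al.\ take the following form.

\begin{definition}[\cite{HMPT}]
The operator $A^{(d)}$ satisfies the \emph{block-matrix NSP} of order $s$ if
\[
  \sum_{i\in S}\norm{V_i}_*<\sum_{j\in\overline S}\norm{V_j}_*
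\]
for all $V\in\N(A^{(d)})\setminus\{0\}$ and all $S\subseteq[k]$ with $\abs S\le s$. It satisfies the \emph{semidefinite block-matrix NSP} of order $s$ if, for the same $V$ and $S$,
\[
  V_j\preceq0\ \text{ for all }j\in\overline S\quad\implies\quad\sum_{j=1}^k\tr(V_j)<0 .
\]
\end{definition}

By~\cite[Section~3]{HMPT}, the first condition holds if and only if every $X^{(0)}\in\blk$ with at most $s$ nonzero blocks is the unique solution of~\eqref{eq:P}. The second plays the same role when $X^{(0)}$ and $X$ are restricted to be positive semidefinite.

Vectors and block-diagonal matrices are linked as follows. For a tuple $V$ of matrices in $\sym^d$ and for $Y\in\sym^d$, let $V[Y]$ be the vector with entries $V_j\bullet Y$. Then
\begin{equation}\label{eq:scalarize}
  A^{(d)}(V)[Y]=A\,V[Y].
\end{equation}
Hence $V\in\N(A^{(d)})$ if and only if $V[Y]\in\N(A)$ for all $Y$. We also use repeatedly that
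\begin{equation}\label{eq:zonotope}
  W\bullet Y\le\gamma\sum_j\abs{D_j\bullet Y}\ \ \forall\,Y\in\sym^d
  \quad\implies\quad W=\sum_j\varphi_jD_j\ \text{ with all }\abs{\varphi_j}\le\gamma,
\end{equation}
for $W,D_j\in\sym^d$ and $\gamma\ge0$. This holds because $Y\mapsto\gamma\sum_j\abs{D_j\bullet Y}$ is the support function of the zonotope $\sum_j[-\gamma,\gamma]D_j$.

\begin{theorem}\label{thm:lift}
Let $d\ge2$.
\begin{itemize}
\item[(i)] $A^{(d)}$ satisfies the semidefinite block-matrix NSP of order $s$ if and only if $A$ satisfies the nonnegative linear NSP of order $s$.
\item[(ii)] For $s\le2$, $A^{(d)}$ satisfies the block-matrix NSP of order $s$ if and only if $A$ satisfies the linear NSP of order $s$.
\item[(iii)] For every integer $t\ge1$, there is a matrix $A$ with the linear NSP of order $t$ such that $A^{(d)}$ violates the block-matrix NSP of order $3$.
\end{itemize}
\end{theorem}

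\begin{proof}
In (i) and (ii), the condition on $A$ follows from the one on $A^{(d)}$ by taking $V_j=v_je_1e_1\T$.

For the converse in (i), let $V\in\N(A^{(d)})\setminus\{0\}$ with $V_j\preceq0$ for $j\in\overline S$. Choose an orthonormal basis $u_1,\dots,u_d$ with $V[u_1u_1\T]\ne0$. Each vector $V[u_lu_l\T]$ lies in $\N(A)$ and is nonpositive on $\overline S$. The sum of its entries is thus nonpositive, and it is negative for $l=1$. Summing over $l$ gives $\sum_j\tr(V_j)<0$.

For the converse in (ii), let $S=\{1,2\}$ and $V\in\N(A^{(d)})\setminus\{0\}$. By compactness, there is $\gamma\in[0,1)$ with $\abs{v_1}+\abs{v_2}\le\gamma\norm{v_{\overline S}}_1$ on $\N(A)$. By~\eqref{eq:scalarize} and~\eqref{eq:zonotope}, we have $V_1\pm V_2=\sum_{j\in\overline S}\varphi_j^\pm V_j$ with $\abs{\varphi_j^\pm}\le\gamma$. Therefore,
\[
  \norm{V_1}_*+\norm{V_2}_*\le\sum_{j\in\overline S}\frac{\abs{\varphi_j^++\varphi_j^-}+\abs{\varphi_j^+-\varphi_j^-}}2\,\norm{V_j}_*\le\gamma\sum_{j\in\overline S}\norm{V_j}_* .
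\]
The last sum is positive, since otherwise $V=0$. For $S=\{1\}$, apply~\eqref{eq:zonotope} to $V_1$ alone.

For (iii), let $y_0,\dots,y_3\in\R$ sum to zero and put $z_i\define y_0+y_i$ for $i\in[3]$. Every sum $\pm z_1\pm z_2\pm z_3$ equals $\pm2y_a$ for some $a$, and $2\abs{y_a}\le\norm y_1$. This gives Hlawka's inequality $\norm z_1\le\norm y_1$. Let $n\define13t$, and let $v(y)\in\R^{3+4n}$ consist of $z$ followed by $n$ copies of $\frac6{5n}y$. Choose $A$ such that $\N(A)$ is the space of all $v(y)$. For $y\ne0$ and $\abs S\le t$,
\[
  \norm{v(y)_S}_1\le\Big(1+\frac{6t}{5n}\Big)\norm y_1<\frac65\Big(1-\frac tn\Big)\norm y_1\le\norm{v(y)_{\overline S}}_1 ,
\]
so the linear NSP of order $t$ holds. Now substitute for $y_0,\dots,y_3$ the matrices
\[
  \begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
  \begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
  -\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
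  -\frac12\begin{pmatrix*}[r]1&-1\\-1&1\end{pmatrix*},
\]
padded with zeros if $d>2$. They sum to zero, so we obtain an element of $\N(A^{(d)})$. Its first three blocks have total nuclear norm $2+2\sqrt2$, while the others have total nuclear norm $24/5<2+2\sqrt2$.
\end{proof}

\begin{remark}
Behind (iii) is the fact that the nuclear norm on $\sym^2$ does not embed isometrically into $L_1$. The connection between such embeddings and the transfer of inequalities from scalars to vectors goes back to Lindenstrauss and Pe{\l}czy\'nski~\cite{LP}.
\end{remark}

\section{Recovery under restricted isometry conditions}\label{sec:upper}

The RIP bounds the $\ell_2$-norm of a few entries of a null space vector by the $\ell_1$-norm of all entries. We first determine what such a bound says about matrices, and then apply the result to~\eqref{eq:P}.

\subsection{A general inequality for the nuclear norm}

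\begin{theorem}\label{thm:key}
Let $W_1,\dots,W_s,D_1,\dots,D_n\in\sym^d$ satisfy
\begin{equation}\label{eq:dom}
  \Big(\sum_{i=1}^s(W_i\bullet Y)^2\Big)^{1/2}\le\sum_{j=1}^n\abs{D_j\bullet Y}\qquad\text{for all }Y\in\sym^d,
\end{equation}
and let $\tau\define\sum_j\norm{D_j}_*$. Then
\[
  \Big(\sum_{i=1}^s\norm{W_i}_F^2\Big)^{1/2}\le\tau
  \qquad\text{and}\qquad
  \Big(\sum_{i=1}^s\norm{W_i}_*^2\Big)^{1/2}\le s^{1/4}\,\tau .
\]
\end{theorem}

\begin{proof}
The first inequality is standard. Square~\eqref{eq:dom}, sum over an orthonormal basis of $\sym^d$ and use Minkowski's inequality. This bounds its left-hand side by $\sum_j\norm{D_j}_F\le\tau$.

For the second inequality, replace each $D_j$ by two matrices, its positive and its negative part. This preserves~\eqref{eq:dom} and $\tau$, so we may assume that all $D_j\succeq0$.

We first express the $W_i$ by the $D_j$. Let $\zeta\in\{\pm1\}^s$. By~\eqref{eq:dom}, the Cauchy--Schwarz inequality and~\eqref{eq:zonotope},
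\[
  \sum_i\zeta_iW_i=\sum_j\varphi_j(\zeta)D_j\qquad\text{with }\abs{\varphi_j(\zeta)}\le\sqrt s .
\]
Put $\xi_{ij}\define\E_\zeta[\zeta_i\varphi_j(\zeta)]$. The functions $\zeta\mapsto\zeta_i$ are orthonormal, so averaging and Bessel's inequality give
\begin{equation}\label{eq:xi}
  W_i=\sum_j\xi_{ij}D_j\quad\text{for all }i,\qquad\sum_i\xi_{ij}^2\le s\quad\text{for all }j .
\end{equation}

Let $\Omega\define\sum_jD_j$, so that $\tr(\Omega)=\tau$. All $D_j$, and by~\eqref{eq:xi} all $W_i$, vanish on the null space of $\Omega$. If $\Omega=0$ we are done. Otherwise we restrict to the range of $\Omega$ and assume that $\Omega$ is positive definite. The matrices
\[
  E_j\define\Omega^{-1/2}D_j\,\Omega^{-1/2}
\]
are positive semidefinite and sum to the identity. In particular, $D_l\bullet E_j\ge0$ for all $l,j$. Let $\widetilde W_i\define\Omega^{-1/4}W_i\,\Omega^{-1/4}$. Using~\eqref{eq:xi}, and then~\eqref{eq:dom} with $Y=E_j$, we obtain
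\begin{equation}\label{eq:weighted}
\begin{aligned}
  \sum_i\norm{\widetilde W_i}_F^2
  &=\sum_iW_i\bullet\big(\Omega^{-1/2}W_i\,\Omega^{-1/2}\big)=\sum_j\sum_i\xi_{ij}\,(W_i\bullet E_j)\\
  &\le\sqrt s\,\sum_j\Big(\sum_i(W_i\bullet E_j)^2\Big)^{1/2}\le\sqrt s\,\sum_j\sum_lD_l\bullet E_j=\sqrt s\,\tau .
\end{aligned}
\end{equation}

Finally, fix $i$ and choose a symmetric orthogonal matrix $U$ with $\norm{W_i}_*=U\bullet W_i$. Then $\norm{W_i}_*=(\Omega^{1/4}U\Omega^{1/4})\bullet\widetilde W_i$ and
\[
  \norm{\Omega^{1/4}U\Omega^{1/4}}_F^2=\Omega^{1/2}\bullet(U\Omega^{1/2}U)\le\norm{\Omega^{1/2}}_F^2=\tau .
\]
Consequently,
\begin{equation}\label{eq:renner}
  \norm{W_i}_*^2\le\tau\,\norm{\widetilde W_i}_F^2 .
\end{equation}
Summing over $i$ and inserting~\eqref{eq:weighted} yields $\sum_i\norm{W_i}_*^2\le\sqrt s\,\tau^2$.
\end{proof}

\begin{remark}
The proof combines three known devices. The representation~\eqref{eq:xi} is the usual averaging bound for the projection constant of Euclidean space. The matrices $E_j$ form the ``pretty good measurement'' of quantum information theory, see Hausladen and Wootters~\cite{HW}. Inequality~\eqref{eq:renner} is used by Renner~\cite[Section~5.1]{Renner} for privacy amplification.
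\end{remark}

From now on we use Khintchine's inequality with the constant of Szarek~\cite{Szarek}:
\begin{equation}\label{eq:khintchine}
  \norm z_2\le\sqrt2\;\E_\zeta\abs{\zeta\T z}\qquad\text{for every real vector }z .
\end{equation}

\begin{example}\label{ex:pauli}
Let $q$ be a power of two and $s=q^2$. Taking Kronecker products of
\[
  \begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
  \begin{pmatrix*}[r]1&0\\0&-1\end{pmatrix*},\quad
  \begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
  \begin{pmatrix*}[r]0&1\\-1&0\end{pmatrix*},
\]
one obtains orthogonal matrices $W_1,\dots,W_s\in\R^{q\times q}$ with $W_i\bullet W_j=0$ for $i\ne j$. Two applications of~\eqref{eq:khintchine}, with Jensen's inequality in between, show that
\[
  \Big(\sum_i(W_i\bullet Y)^2\Big)^{1/2}=\sqrt q\,\norm Y_F\le2\sqrt q\;\E_\zeta\E_{\chi}\abs{(\zeta\chi\T)\bullet Y}
\]
for all $Y\in\R^{q\times q}$. After applying $W\mapsto\widehat W$, this is an instance of~\eqref{eq:dom} with $\tau=4q^{3/2}$, whereas $(\sum_i\norm{\widehat W_i}_*^2)^{1/2}=2q^2=\frac12s^{1/4}\tau$. Thus Theorem~\ref{thm:key} is sharp up to a factor of two for these $s$. Playing orthogonal matrices against matrices of rank one in this way is the idea behind the theorem of Gordon and Lewis~\cite{GL} that the trace class has no local unconditional structure; see also Casazza and Nielsen~\cite{CN}.
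\end{example}

\subsection{Exact and stable recovery}

\begin{theorem}\label{thm:upper}
Let $t\ge1$ be an integer, let $\delta_t(A)\le\delta<1$, and put $\kappa\define\frac{1+\delta}{1-\delta}$. Let $X^{(0)}\in\blk$ satisfy
\[
  \theta\define\sqrt{10\,\kappa\,\rho(X^{(0)})/t}<1 .
\]
Then $X^{(0)}$ is the unique solution of~\eqref{eq:P}. More precisely, for all $V\in\blk$,
\begin{equation}\label{eq:growth}
  (1-\theta)\norm V_{*,1}\le\norm{X^{(0)}+V}_{*,1}-\norm{X^{(0)}}_{*,1}+\sqrt{2t}\,\norm{A^{(d)}(V)}_* .
\end{equation}
\end{theorem}

\begin{proof}
We begin with a well-known estimate for vectors, cf.~\cite[Chapter~6]{FR}. Given $v\in\R^k$, let $T_0$ index its $t$ largest entries in absolute value, $T_1$ the next $t$, and so on. Then $\norm{v_{T_l}}_2\le\norm{v_{T_{l-1}}}_1/\sqrt t$ for $l\ge1$, and hence
\[
  \sqrt{1-\delta}\,\norm{v_{T_0}}_2\le\norm{Av}_2+\sum_{l\ge1}\norm{Av_{T_l}}_2\le\norm{Av}_2+\sqrt{(1+\delta)/t}\;\norm v_1 .
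\]
With $\alpha\define\sqrt{\kappa/t}$ and~\eqref{eq:khintchine}, it follows that
\begin{equation}\label{eq:scalar}
  \norm{v_S}_2\le\alpha\big(\norm v_1+\sqrt{2t}\;\E_\zeta\abs{\zeta\T Av}\big)\qquad\text{whenever }\abs S\le t .
\end{equation}

Number the blocks such that $X^{(0)}_i$ has rank $r_i$ for $i\in[s]$, where $(r_1,\dots,r_s)$ is the rank profile. Note that $s\le\rho(X^{(0)})<t$. Let $V\in\blk$ and $B\define A^{(d)}(V)$. Applying~\eqref{eq:scalar} to $v=V[Y]$ and using~\eqref{eq:scalarize} gives
\[
  \Big(\sum_{i=1}^s(V_i\bullet Y)^2\Big)^{1/2}\le\alpha\sum_{j=1}^k\abs{V_j\bullet Y}+\alpha\sqrt{2t}\;\E_\zeta\Big|\Big(\sum_{p=1}^m\zeta_pB_p\Big)\bullet Y\Big|
\]
for all $Y\in\sym^d$. This has the form~\eqref{eq:dom}, and it remains true for every subfamily of $V_1,\dots,V_s$. Since $M\mapsto\tr(M^{1/2})$ is concave on the positive semidefinite cone, we have $\E_\zeta\norm{\sum_p\zeta_pB_p}_*\le\norm B_*$. The number $\tau$ of Theorem~\ref{thm:key} therefore satisfies
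\begin{equation}\label{eq:tau}
  \tau\le\alpha\big(\norm V_{*,1}+\sqrt{2t}\,\norm B_*\big).
\end{equation}

The indices with $r_i>\sqrt i$ form an initial segment $\{1,\dots,\ell\}$, possibly empty. Let $R\define\sum_{i>\ell}r_i$, so that $\rho(X^{(0)})\ge\frac23\ell^{3/2}+R$. For $i\in[s]$, let $\mu_i$ be the sum of the $r_i$ largest singular values of $V_i$. We use $\mu_i\le\norm{V_i}_*$ for $i\le\ell$ and $\mu_i\le\sqrt{r_i}\,\norm{V_i}_F$ for $i>\ell$. The Cauchy--Schwarz inequality and the two parts of Theorem~\ref{thm:key} yield
\begin{equation}\label{eq:mu}
\begin{aligned}
  \sum_{i=1}^s\mu_i&\le\sqrt\ell\,\Big(\sum_{i\le\ell}\norm{V_i}_*^2\Big)^{1/2}+\sqrt R\,\Big(\sum_{\ell<i\le s}\norm{V_i}_F^2\Big)^{1/2}\le\big(\ell^{3/4}+\sqrt R\big)\,\tau\\
  &\le\big(\tfrac32+1\big)^{1/2}\big(\tfrac23\ell^{3/2}+R\big)^{1/2}\,\tau\le\big(\tfrac52\rho(X^{(0)})\big)^{1/2}\,\tau=\frac{\theta\tau}{2\alpha}.
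\end{aligned}
\end{equation}

Mirsky's inequality~\cite{Mirsky} states that $\norm{M+M'}_*\ge\sum_l\abs{\sigma_l(M)-\sigma_l(M')}$ for matrices of equal size. It implies $\norm{X_i^{(0)}+V_i}_*\ge\norm{X^{(0)}_i}_*+\norm{V_i}_*-2\mu_i$ for $i\in[s]$. Since all other blocks of $X^{(0)}$ vanish,
\[
  \norm{X^{(0)}+V}_{*,1}\ge\norm{X^{(0)}}_{*,1}+\norm V_{*,1}-2\sum_{i=1}^s\mu_i .
\]
Together with~\eqref{eq:tau}, \eqref{eq:mu} and $\theta<1$, this proves~\eqref{eq:growth}. Uniqueness follows by taking $V\in\N(A^{(d)})\setminus\{0\}$.
\end{proof}

\begin{corollary}\label{cor:stable}
Let $A$ and $X^{(0)}$ be as in Theorem~\ref{thm:upper}. Let $Z\in\blk$ be arbitrary, let $\norm{A^{(d)}(Z)-b}_*\le\nu$, and let $Z^*$ minimize $\norm X_{*,1}$ subject to $\norm{A^{(d)}(X)-b}_*\le\nu$. Then
\[
  \norm{Z^*-Z}_{*,1}\le\frac2{1-\theta}\Big(\norm{Z-X^{(0)}}_{*,1}+\sqrt{2t}\,\nu\Big).
\]
\end{corollary}

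\begin{proof}
Let $V\define Z^*-Z$. Then $\norm{A^{(d)}(V)}_*\le2\nu$. From $\norm{Z^*}_{*,1}\le\norm Z_{*,1}$ and the triangle inequality we get $\norm{X^{(0)}+V}_{*,1}-\norm{X^{(0)}}_{*,1}\le2\norm{Z-X^{(0)}}_{*,1}$. Now apply~\eqref{eq:growth}.
\end{proof}

\begin{remark}
The entrywise structure is essential for a bound that does not depend on~$d$. For positive integers $a$ and $n$, let $d=2an$, and let $V$ consist of the identity matrix followed by $n$ copies of $a\,e_1e_1\T$. Any $n/a$ blocks carry at most a fraction $3/a$ of the squared Frobenius norm of $V$. The orthogonal projection with null space $\R V$ thus has the block RIP of Eldar and Mishali~\cite{EM} with constant $3/a$ and order $n/a=d/(2a^2)$. It nevertheless violates the block-matrix NSP of order~$1$, because $d>an$.
\end{remark}

\section{Sharpness and comparison of the conditions}\label{sec:lower}

\subsection{A family of restricted isometries for which recovery fails}

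For a rank profile $r=(r_1,\dots,r_s)$, let $\Sigma_r$ be the set of all $X\in\blk$ which, after a permutation of the blocks, satisfy $\rank(X_i)\le r_i$ for $i\le s$ and $X_j=0$ for $j>s$. In analogy to the instance optimality of Cohen et al.~\cite{CDD}, we call an arbitrary map $\Delta\colon(\sym^d)^m\to\blk$ a \emph{$K$-stable decoder} for $A$ and $r$ if
\[
  \norm{\Delta(A^{(d)}(Z))-Z}_{*,1}\le K\inf_{X\in\Sigma_r}\norm{Z-X}_{*,1}\qquad\text{for all }Z\in\blk .
\]
By Corollary~\ref{cor:stable}, nuclear norm minimization is $4$-stable as soon as $t\ge40\kappa\rho(r)$. The next theorem shows that only the constant factor can be improved.

\begin{theorem}\label{thm:lower}
For all $\delta\in(0,1)$ and $K\ge1$ there is $c=c(\delta,K)>0$ with the following property. Let $d\ge r_1\ge\dots\ge r_s\ge1$, let $\rho\define\rho(r)$ and $k\ge\rho$, and let $G\in\R^{m\times k}$ be any matrix with $\delta_{2\rho}(G)\le\delta/2$. Then there is an orthogonal projection $P$ on $\R^k$ such that $A\define GP$ satisfies $\delta_{c\rho}(A)\le\delta$ and
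\begin{itemize}
\item[(i)] some $X^{(0)}\in\blk$ with rank profile $r$ is not an optimal solution of~\eqref{eq:P},
\item[(ii)] there is no $K$-stable decoder for $A$ and $r$.
\end{itemize}
\end{theorem}

One may take for $G$ the identity, or a normalized Gaussian matrix with $O(\delta^{-2}\rho\log(ek/\rho))$ rows, see~\cite[Theorem~9.2]{FR}. Prescribing a null space by means of a projection is a familiar way to construct RIP counterexamples, see, e.g., Davies and Gribonval~\cite{DG}.

Our null space is modeled on Example~\ref{ex:pauli}. That example uses exponentially many matrices of rank one, while we can afford only $O(\rho)$ of them. They are supplied by the following lemma. It combines the uncertainty principle for random frames, see Lyubarskii and Vershynin~\cite{LV}, with a tensor product step in the spirit of Indyk and Szarek~\cite{IS}.

\begin{lemma}\label{lem:frame}
For every $\eps\in(0,1)$ there is $\eta\in(0,1)$ such that for all integers $q,n$ with $1\le q\le\eta n$ there exists $F\in\R^{n\times q}$ with orthonormal columns and
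\[
  \sum_{(a,b)\in T}(FYF\T)_{ab}^2\le2\eps\,\norm Y_F^2
\]
for all $Y\in\R^{q\times q}$ and all $T\subseteq[n]\times[n]$ with $\abs T\le\eta^2n^2$.
\end{lemma}

\begin{proof}
For an $N\times q$ matrix with independent standard Gaussian entries, $N\ge q$, and for $u>0$, each of the events $\sigma_1>\sqrt N+\sqrt q+u$ and $\sigma_q<\sqrt N-\sqrt q-u$ has probability at most $e^{-u^2/2}$, see~\cite[Theorem~II.13]{DS}. Let $\Gamma$ be such a matrix with $n$ rows. Put $\beta\define2\sqrt{\eta\ln(e/\eta)}$, $u\define\beta\sqrt n$ and $M\define(e/\eta)^{\eta n}\ge e$. Then $e^{-u^2/2}=M^{-2}$, and there are at most $M$ sets of $\lfloor\eta n\rfloor$ rows. Since $(M+1)M^{-2}<1$, some $\Gamma$ satisfies $\sigma_q(\Gamma)\ge(1-\sqrt\eta-\beta)\sqrt n$, while all its submatrices with $\lfloor\eta n\rfloor$ rows have $\sigma_1\le(2\sqrt\eta+\beta)\sqrt n$. If $\eta$ is small enough in terms of $\eps$, then $\Gamma$ has rank $q$, and every $x$ in its range satisfies
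\begin{equation}\label{eq:up}
  \norm{x_J}_2^2\le\eps\norm x_2^2\qquad\text{for all }J\subseteq[n]\text{ with }\abs J\le\eta n .
\end{equation}

Let the columns of $F$ be an orthonormal basis of this range, and let $Z\define FYF\T$. Then $\norm Z_F=\norm Y_F$, and all rows and columns of $Z$ satisfy~\eqref{eq:up}. Call a row heavy if it contains more than $\eta n$ positions of $T$. There are at most $\eta n$ heavy rows. By~\eqref{eq:up} for the columns, they contribute at most $\eps\norm Z_F^2$ to the sum. By~\eqref{eq:up} for the rows, the same bound holds for the contribution of all other rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps\define\delta/6$, take $\eta$ from Lemma~\ref{lem:frame}, and set
\[
  n\define\Big\lfloor\frac{\sqrt{\eps\rho}}{200K}\Big\rfloor .
\]
Fix $C_0\ge32$, depending only on $\delta$ and $K$, such that $\rho\ge C_0$ implies $\eta n\ge\rho^{1/3}$. Let
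\[
  c\define\min\Big\{\frac\delta{2C_0},\ \frac{\eps\eta^2}{(400K)^2}\Big\}.
\]
We construct a subspace $L\subseteq\R^k$, supported on the first $\lfloor\rho\rfloor$ coordinates, and $V\in\blk$ such that
\begin{itemize}
\item[(a)] $\norm{v_T}_2^2\le\frac\delta2\norm v_2^2$ for all $v\in L$ and all $T\subseteq[k]$ with $\abs T\le c\rho$,
\item[(b)] $V[Y]\in L$ for all $Y\in\sym^d$,
\item[(c)] $\rank(V_i)\le r_i$ for $i\in[s]$, and $\sum_{i\le s}\norm{V_i}_*>K\sum_{j>s}\norm{V_j}_*$.
\end{itemize}

Let us first see that this proves the theorem. Let $P$ be the orthogonal projection onto $L^\perp$, and let $x$ have at most $c\rho$ nonzero entries. By (a), we have $(v\T x)^2\le\frac\delta2\norm x_2^2$ for all unit vectors $v\in L$, so that $(1-\frac\delta2)\norm x_2^2\le\norm{Px}_2^2\le\norm x_2^2$. Moreover, $Px$ has at most $2\rho$ nonzero entries. Since $(1-\frac\delta2)^2\ge1-\delta$, we get $\delta_{c\rho}(GP)\le\delta$. By (b), $V\in\N(A^{(d)})$.

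For $i\in[s]$, let $Q_i$ be the orthogonal projection onto a subspace of dimension $r_i-\rank(V_i)$ of the null space of $V_i$. Put $X_i^{(0)}\define V_i+Q_i$ for $i\le s$ and $X_j^{(0)}\define0$ for $j>s$. Then $X^{(0)}$ has rank profile $r$, and by (c),
\[
  \norm{X^{(0)}-V}_{*,1}-\norm{X^{(0)}}_{*,1}=\sum_{j>s}\norm{V_j}_*-\sum_{i\le s}\norm{V_i}_*<0 .
\]
This shows (i). A $K$-stable decoder satisfies $\Delta(0)=0$, as one sees from $Z=0$. Taking $Z=V$ and $X=(V_1,\dots,V_s,0,\dots,0)$ then gives $\norm V_{*,1}\le K\sum_{j>s}\norm{V_j}_*$. This contradicts (c) and shows (ii).

It remains to construct $L$ and $V$. If $\rho\le C_0s$, let $L$ be spanned by the indicator vector of $[s]$, and let $V_i=e_1e_1\T$ for $i\le s$ and $V_j=0$ for $j>s$. Then (a) holds because $c\rho\le\delta s/2$, and (b) and (c) are clear.

Now let $\rho>C_0s$, which forces $d\ge2$. Let $q$ be the largest power of two with $q\le\min\{\rho^{1/3},d/2\}$. We claim that
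\begin{equation}\label{eq:trunc}
  \sum_{i=1}^s\min\{r_i,q\}\ge\frac\rho{16}.
\end{equation}
If $4q>d$, then $\min\{r_i,q\}\ge r_i/4$ and the claim follows. Otherwise $8q^3>\rho$, by the maximality of $q$. Let $\ell$ be the number of indices with $r_i>q$. If $\ell\ge q^2/2$, these indices contribute at least $q^3/2>\rho/16$. If $\ell<q^2/2$, then $\sum_{i\le\ell}\sqrt i\le\ell^{3/2}\le\rho/2$, so the other indices contribute $\sum_{i>\ell}r_i\ge\rho/2$. This proves~\eqref{eq:trunc}.

Let $I\define\{i\in[s]:r_i\ge2\}$. For $i\in I$, let $h_i$ be the largest power of two with $h_i\le\min\{r_i/2,q\}$. Then $h_i\ge\frac14\min\{r_i,q\}$, and~\eqref{eq:trunc} together with $s\le\rho/32$ yields
\begin{equation}\label{eq:H}
  H\define\sum_{i\in I}h_i\ge\frac14\Big(\frac\rho{16}-s\Big)\ge\frac\rho{128}.
\end{equation}

For a power of two $h\le q$, divide a $q\times q$ array into $(q/h)^2$ squares of side $h$. Place one of the $h^2$ orthogonal $h\times h$ matrices from Example~\ref{ex:pauli} into one of the squares, and fill the rest with zeros. The $q^2$ matrices obtained in this way form an orthogonal basis of $\R^{q\times q}$, and each has rank, nuclear norm and squared Frobenius norm equal to $h$. Let $n_h$ be the number of $i\in I$ with $h_i=h$, and assign matrices $W_i$ to these indices by running cyclically through this basis. For all $Y\in\R^{q\times q}$,
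\begin{equation}\label{eq:bessel}
  \sum_{i\in I}(W_i\bullet Y)^2\le\sum_hh\Big\lceil\frac{n_h}{q^2}\Big\rceil\norm Y_F^2\le\Big(\frac H{q^2}+2q\Big)\norm Y_F^2\le\frac{257H}{q^2}\,\norm Y_F^2,
\end{equation}
where the last step uses $q^3\le\rho\le128H$. Set $W_i\define0$ for $i\in[s]\setminus I$, and let $\lambda\define q\sqrt{\eps/(257H)}$.

Since $q\le\rho^{1/3}\le\eta n$, Lemma~\ref{lem:frame} provides a matrix $F$, whose rows we denote by $f_1\T,\dots,f_n\T$. We have $s+n^2\le\rho\le k$, so we can label the $n^2$ coordinates following $[s]$ by the pairs $(a,b)\in[n]\times[n]$. Define $q\times q$ matrices
\[
  M_i\define\lambda W_i\quad(i\in[s]),\qquad M_{(a,b)}\define f_af_b\T,\qquad M_j\define0\quad(j>s+n^2).
\]
Let $L$ consist of the vectors $v(Y)\define(M_j\bullet Y)_{j\in[k]}$ for $Y\in\R^{q\times q}$. Let $V_j\define\widehat M_j$, padded with zeros to size $d\ge2q$. Then (b) holds by construction.

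The entries of $v(Y)$ labeled by pairs form the matrix $FYF\T$, so $\norm{v(Y)}_2\ge\norm Y_F$. By~\eqref{eq:bessel}, the squares of the first $s$ entries sum to at most $\eps\norm Y_F^2$. As $n\ge1$, we have $n\ge\sqrt{\eps\rho}/(400K)$ and thus $c\rho\le\eta^2n^2$. For $\abs T\le c\rho$, Lemma~\ref{lem:frame} therefore gives $\norm{v(Y)_T}_2^2\le3\eps\norm Y_F^2\le\frac\delta2\norm{v(Y)}_2^2$, which is (a).

Finally, $\rank(V_i)=2h_i\le r_i$ for $i\in I$. By~\eqref{eq:H} and $257\cdot128<200^2$,
\[
  \sum_{i\le s}\norm{M_i}_*=\lambda H=q\sqrt{\frac{\eps H}{257}}>\frac{q\sqrt{\eps\rho}}{200}\ge Knq,
\]
whereas
\[
  \sum_{j>s}\norm{M_j}_*=\Big(\sum_{a=1}^n\norm{f_a}_2\Big)^2\le n\,\norm F_F^2=nq .
\]
This establishes (c).
\end{proof}

\subsection{Comparison of the null space conditions}

If nothing is assumed about the ranks of the blocks, the two theorems answer the question from the introduction.

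\begin{corollary}\label{cor:nsp}
For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for all $s,d\ge1$.
\begin{itemize}
\item[(i)] If $t\ge Cs\min\{d,\sqrt s\}$, then $A^{(d)}$ satisfies the block-matrix NSP of order $s$ for every $A$ with $\delta_t(A)\le\delta$.
\item[(ii)] If $t\le cs\min\{d,\sqrt s\}$, then $A^{(d)}$ violates the block-matrix NSP of order $s$ for some $A$ with $\delta_t(A)\le\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Every $X$ with at most $s$ nonzero blocks has $\rho(X)\le s\min\{d,\sqrt s\}$, so (i) follows from Theorem~\ref{thm:upper}. For $r_1=\dots=r_s=d$, we have
\[
  \rho(r)\ge\sum_{i=1}^s\sqrt{i/s}\,\min\{d,\sqrt s\}\ge\tfrac23\,s\min\{d,\sqrt s\},
\]
so (ii) follows from Theorem~\ref{thm:lower} with $K=1$.
\end{proof}

In particular, with high probability, a Gaussian matrix with $O(s^{3/2}\log(ek/s))$ rows yields the block-matrix NSP of order $s$ for all block sizes simultaneously.

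Table~\ref{tab:overview} compares the three settings. In its first two rows, an order proportional to $s$ suffices, because~\eqref{eq:scalar} gives the linear NSP, and hence the nonnegative one, for $t>4\kappa s$. It is also necessary, as the projection along the indicator vector of $[s]$ shows.

\begin{table}[ht]
\caption{Uniform recovery of $s$ blocks of size $d\ge2$ from entrywise measurements. Orders are given up to constant factors.}\label{tab:overview}
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Scalar NSP suffices & Order of the RIP & Reference\\
\midrule
Inner Frobenius norm & for all $s$ & $s$ & \cite{LL}\\
Inner nuclear norm, $X\succeq0$ & for all $s$ & $s$ & Thm.~\ref{thm:lift}\\
Inner nuclear norm & only for $s\le2$ & $s\min\{d,\sqrt s\}$ & Thm.~\ref{thm:lift}, Cor.~\ref{cor:nsp}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Heuer et al.\ separate their restricted and unrestricted NSPs by a small example and by a family built from cyclic polytopes. Corollary~\ref{cor:nsp} gives a polynomial separation among well-conditioned matrices. For $d\ge t^{1/3}$, there are matrices $A$ with the RIP of order $t$ for which $A^{(d)}$ satisfies the semidefinite block-matrix NSP of an order proportional to $t$, but violates the block-matrix NSP at an order $O(t^{2/3})$.
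\end{remark}

\section{Conclusion and open questions}\label{sec:conclusion}

For entrywise measurements, we have determined up to constant factors which order of the RIP guarantees recovery of a block-diagonal matrix by nuclear norm minimization. The block with the $i$-th largest rank costs its rank, but never more than $\sqrt i$.

Our lower bound concerns what the RIP guarantees, and the matrices in Theorem~\ref{thm:lower} have a specially chosen null space. It is not a lower bound on the number of rows of every sensing matrix. We do not know whether Gaussian or subsampled Fourier matrices need about $s^{3/2}$ rows when the block size is unbounded.

A second question concerns the analogue of Theorem~\ref{thm:key} in which the $\ell_2$-sums over $i$ are replaced by $\ell_1$-sums, in both the assumption and the conclusion. This analogue governs how much the constant in the linear NSP can deteriorate when passing from $A$ to $A^{(d)}$. The argument for~\eqref{eq:xi} bounds the loss by $s^{1/2}$, and Example~\ref{ex:pauli} shows that it is at least of order $s^{1/4}$. Finally, it would be interesting to find the exponent that replaces $3/2$ when the inner norm is a Schatten $p$-norm with $1<p<2$.

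\end{document}
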